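# PREP: The Price of Unknown Noise at the Heisenberg Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum error correction lets a noisy sensor estimate a frequency with error of order $1/(\Delta T)$ in total time $T$, where $\Delta$ is the distance from the signal to the Lindblad span of the noise. The code and its recovery, however, are built from an exact description of that noise. Recent work shows that a reference probe removes the cost of unknown noise for locally unbiased estimators. We determine what happens when the noise must be learned within the same time budget. Our protocol, Projected Recovery with Exchanged Pairs (PREP), estimates the subspaces reached by quantum jumps, projects onto them, and fits a code to the projected data. It cancels what the projection misses by exchanging it between sensor and reference. For any noise with $r$ jump operators and $\Delta>0$, PREP has asymptotic error at most $Cr/(\Delta T)$. The constant $C$ is universal, and the protocol knows nothing about the noise. Conversely, in every dimension $d\ge 2r+2$ we give a noise family on which no protocol beats order $r/(\Delta T)$, even with prior knowledge of any fixed accuracy. The worst-case price of unknown noise is therefore $\Theta(r)$, although Fisher information predicts no price at all.

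## 1 Introduction

A noiseless quantum sensor can estimate a frequency with error proportional to $1/T$, the Heisenberg limit. Markovian noise usually degrades this to $1/\sqrt T$. With fast control and noiseless ancillas, the Heisenberg limit survives exactly when the signal lies outside the Lindblad span (Demkowicz-Dobrzański et al., 2017; Zhou et al., 2018). The protocol that attains it uses two codewords that the signal distinguishes and the environment does not. We call them an **invariant pair**.

Constructing such a pair, and undoing its errors, requires knowledge of the noise. Tanggara et al. (2026) asked whether Heisenberg scaling is possible when a noise direction is an unknown continuous parameter. Luo et al. (2026) showed that it can fail for the sensor alone. They also showed that a reference probe, which feels an independent copy of the noise but no signal, restores the full known-noise precision. Their theorem concerns locally unbiased estimators, with controls tuned to the true noise parameters. They leave the Bayesian problem, in which the noise is only partly known, to future work.

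The distinction matters at the Heisenberg limit. A calibration lasting time $T$ leaves errors of order $T^{-1/2}$ in the jump operators. These cause decoherence at a rate of order $1/T$. A first-order analysis cannot see this rate, but it accumulates over a run of length $T$. This leads to our question: **If the noise must be learned within the sensing budget, is the Heisenberg limit still attainable, and at what price?**

Our approach comes from out-of-distribution learning. GRIT (Bai et al., 2025) learns an invariance from finitely many noisy examples. It estimates a subspace spectrally, selects its rank, applies a hard projection, and only then fits a predictor. Its analysis also shows that finite calibration data leave a residual sensitivity that optimal refitting need not remove. We carry both points over to error-corrected sensing and obtain three results.

1. **A protocol that needs no noise model.** PREP projects the jump data onto a learned subspace of dimension $2r+1$ and fits an approximately invariant pair there. A collective exchange between sensor and reference suppresses the error outside that subspace.
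2. **A dimension-free guarantee.** Whenever the Heisenberg limit is attainable with known noise, PREP attains it with unknown noise and a reference, losing a factor of at most $Cr$ (Theorem 1).
3. **A matching lower bound.** A loss of order $r$ is unavoidable for all adaptive protocols (Theorem 2). This holds on a family where the local theory gives exactly the known-noise precision.

## 2 Problem Setup: Signal Margin and Reference Access

The probe space is $\mathbb C^d$. The unknown noise and the sensor dynamics are

$$
\mathcal L\rho=-i[H,\rho]+\sum_{k=1}^r\Big(L_k\rho L_k^\dagger-\tfrac12\{L_k^\dagger L_k,\rho\}\Big),
\qquad
\mathcal L_\omega=\mathcal L-i\omega[G,\cdot\,].
$$

The Hermitian matrix $G$ is known, and we wish to estimate $\omega\in\mathbb R$. We use the standard form in which the $L_k$ are traceless and linearly independent, and call $r\ge1$ the *rank*. Put $E=\mathbb C^r$ and $\mathsf L=\sum_kL_k\otimes|k\rangle$. The generator determines $\mathsf L$ up to a unitary on $E$. Identity factors are omitted throughout.

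Let $\mathcal S$ be the set of Hermitian matrices in the span of $I,L_k,L_k^\dagger,L_j^\dagger L_k$.

**Assumption 1 (Signal margin).** The quantity

$$
\Delta=\min_{S\in\mathcal S}\|G-S\|_{\rm op}=\max\{\operatorname{tr}GX:\ X\in\mathcal S^\perp,\ \|X\|_1\le1\}
$$

is positive.

The two expressions agree by norm duality. With known noise, the optimal error has order $1/(\Delta T)$, and Heisenberg scaling is impossible if $\Delta=0$ (Zhou et al., 2018).

**Assumption 2 (Reference access).** A *protocol of duration $T$* chooses a tick length $\tau>0$ and makes at most $T/\tau$ uses of $e^{\tau\mathcal L_\omega}\otimes e^{\tau\mathcal L}$. Between uses it may apply any quantum operation to the two probes and its noiseless ancillas.

We call the two probes the *sensor* and the *reference*. A protocol can park a state in its ancillas, so it can choose adaptively which probe to use and for how long.

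**Invariant pairs.** Let $\mathcal B$ be the space of one probe and an ancilla. For a unit vector $\phi\in\mathcal B$, write

$$
\mathsf L\phi=\phi\otimes\ell(\phi)+\psi(\phi),\qquad
\ell(\phi)=\phi^\dagger\mathsf L\phi\in E,\qquad
\psi(\phi)=(I-\phi\phi^\dagger)\mathsf L\phi\in\mathcal B\otimes E .
$$

The *jump vector* $\psi(\phi)$ describes the errors that move the state away from $\phi$. A pair $\boldsymbol\phi=(\phi_0,\phi_1)$ is *invariant* if $\ell(\phi_0)=\ell(\phi_1)$ and the two jump vectors have the same reduced operator on $E$. Equivalently, the probe marginals satisfy $\rho_0-\rho_1\in\mathcal S^\perp$. The *signal* of any pair is the known number $s=\operatorname{tr}G(\rho_0-\rho_1)$.

Constants written $C,C_1,\dots$ are universal. Constants hidden in $O(\cdot)$ may depend on $\mathcal L$, $G$ and $\omega$, and all limits are as $T\to\infty$.

## 3 PREP: Projecting, Fitting, and Exchanging

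For an integer $T$, set

$$
\epsilon=T^{-1/2}\log T,\qquad t=\lceil\log^5T\rceil,\qquad \tau=T^{-2}.
$$

We describe a protocol whose duration is a universal multiple of $T$, and rescale $T$ at the end. If a step is undefined, the protocol outputs zero.

**Exposures.** An *exposure* of $(\phi_0,\phi_1)$ uses a flag qubit. It prepares $\phi_a$ when the flag is $a$. After each tick it measures the projector $\sum_a|a\rangle\langle a|\otimes\phi_a\phi_a^\dagger$. If the test fails, it appends the system $\mathcal B$ to a quantum memory and prepares $\phi_a$ afresh. At the end it undoes the last preparation. The times of the failures are discarded.

**Step 1: estimate and select.** Use ordinary process tomography to obtain a pilot estimate $\tilde\omega$ and an estimate of the jump covariance

$$
\Gamma=\sum_k\operatorname{vec}(L_k)\operatorname{vec}(L_k)^\dagger .
$$

Keep the eigenvalues above $\epsilon$ and factor the result to obtain $\hat{\mathsf L}$. A hat on a function of $\mathsf L$ means that $\hat{\mathsf L}$ is used in its place.

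**Step 2: project.** On traceless Hermitian matrices, define $\Theta X=(\operatorname{tr}XL_k,\ \operatorname{tr}XL_j^\dagger L_k)_{j,k}$, so that $\ker\Theta=\mathcal S^\perp$. Project out the right singular directions of $\hat\Theta$ whose singular values exceed $\epsilon$. In the remaining subspace, let $\hat X$ maximize $\operatorname{tr}GX$ subject to $\|X\|_1=1$. With $\hat X_\pm$ its positive and negative parts, set

$$
\hat\rho_0=\frac I{2d}+\hat X_+,\qquad \hat\rho_1=\frac I{2d}+\hat X_-,\qquad \hat\phi_a=\operatorname{vec}\sqrt{\hat\rho_a}.
$$

Let $P_a$ project onto the support of $\hat\psi(\hat\phi_a)$ in $\mathcal B=\mathbb C^d\otimes\mathbb C^d$. For any pair, define the *projected data*

$$
y(\boldsymbol\phi)=\Big(\frac{\ell(\phi_0)-\ell(\phi_1)}2,\ \frac{P_0\psi(\phi_0)}{\sqrt2},\ \frac{P_1\psi(\phi_1)}{\sqrt2}\Big)\in\mathbb C^{2r+1}\otimes E. \tag{1}
$$

**Step 3: fit.** Use the reference for time $T$ to obtain a fresh estimate $\tilde y$ of $y(\hat{\boldsymbol\phi})$, as described in Appendix A.3. For a unitary $R:P_0\mathcal B\to P_1\mathcal B$, define the mismatch

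$$
m_R(x,v_0,v_1)^2=4\|x\|^2+2\|Rv_0-v_1\|^2 .
$$

Choose $R$ and unit vectors $\phi_a$ with $\|\phi_a-\hat\phi_a\|\le\epsilon$ to minimize

$$
m_R\big(\tilde y+\hat y(\boldsymbol\phi)-\hat y(\hat{\boldsymbol\phi})\big). \tag{2}
$$

Extend $R$ to a unitary on $\mathcal B$.

**Step 4: exchange and read out.** One *block* acts on a single flag as follows.

1. Expose $(\phi_0,\phi_1)$ on the sensor for time $t$.
2. Expose $(\phi_1,\phi_0)$ on the reference for time $t$, using a second memory.
3. Controlled on the flag, apply $R$ to every stored system that came from $\phi_0$.
4. If the flag is $0$, apply the exchange unitary $W$ of Proposition 2, built from $u=\hat\psi(\hat\phi_1)$. Discard both memories.

Estimate the phase that a block gives the flag. Repeat with the reference in place of the sensor. The two phases differ by $\omega st$ modulo $2\pi$. Output the value of $\omega$ nearest to $\tilde\omega$ that matches their estimated difference.

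**Relationship to GRIT.** Steps 1–3 follow the order used by Bai et al. (2025), and the hard projections are essential to our proof. Without rank selection, a spurious covariance eigenvalue of order $T^{-1/2}$ would become a jump operator of size $T^{-1/4}$. A spurious singular direction of $\hat\Theta$ could place $G$ inside the estimated Lindblad span. Finally, projecting the jump vectors changes their environment marginals only at second order, while reducing the fit to order $r^2$ unknowns. Step 4 has no counterpart in GRIT. It removes the dependence on the ambient dimension.

## 4 Theoretical Analysis

### 4.1 What does an imperfect pair cost?

The memory space is $\mathcal F(\mathcal B)=\bigoplus_{n\ge0}\mathcal B^{\otimes n}$. For $v\in\mathcal B\otimes E$, define the unit vector

$$
\Omega(v)=e^{-t\|v\|^2/2}\bigoplus_{n\ge0}\sqrt{t^n/n!}\;v^{\otimes n}\ \in\ \mathcal F(\mathcal B)\otimes\mathcal F(E).
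$$

The factor $\mathcal F(E)$ belongs to the environment and cannot be accessed.

**Proposition 1 (Exposure).** *Write $\ell_a=\ell(\phi_a)$ and $\psi_a=\psi(\phi_a)$. Up to diamond-norm error $O(t\tau)$, a sensor exposure of any duration $t$ acts as*

$$
|a\rangle\langle b|\ \longmapsto\ e^{t\mu_{ab}}\,|a\rangle\langle b|\otimes\operatorname{tr}_{\mathcal F(E)}|\Omega(\psi_a)\rangle\langle\Omega(\psi_b)| .
$$

*Here $\mu_{aa}=0$ and $\mu_{01}=\overline{\mu_{10}}=-\frac12\|\ell_0-\ell_1\|^2-i\nu-i\omega s$, where $\nu$ is real and independent of $\omega$. A reference exposure is the case $\omega=0$.*

For the rest of this subsection, absorb $R$ into $\psi_0$. The two flag values then leave the records

$$
\Psi_0=\Omega(\psi_0)\otimes\Omega(\psi_1),\qquad \Psi_1=\Omega(\psi_1)\otimes\Omega(\psi_0).
$$

A block therefore multiplies the flag coherence by

$$
z=e^{-i\omega st}z_0,\qquad z_0=e^{-t\|\ell_0-\ell_1\|^2}\langle\Psi_1,W\Psi_0\rangle. \tag{3}
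$$

With $W=I$, the inner product is $e^{-t\|\psi_0-\psi_1\|^2}$, so errors in all directions of $\mathcal B$ cause decoherence. The next result removes every direction outside the learned subspace.

**Proposition 2 (Exchange).** *Let $u\in\mathcal B\otimes E$ have Schmidt rank $r$, and let $P$ project onto its support in $\mathcal B$. For every $t\ge1$ there is a unitary $W$ on $\mathcal F(\mathcal B)^{\otimes2}$, depending only on $u$ and $t$, with the following property. Whenever $\|\psi_0-u\|,\|\psi_1-u\|\le\eta$,*

$$
1-|z_0|\le\underbrace{t\big(\|\ell_0-\ell_1\|^2+\|P(\psi_0-\psi_1)\|^2\big)}_{\rm (i)}+\underbrace{O(\sqrt t\,\eta^2)}_{\rm (ii)}+\underbrace{O(t^3\eta^4)}_{\rm (iii)}. \tag{4}
$$

*The hidden constants depend only on $\dim\mathcal B$ and on upper and lower bounds for the Schmidt coefficients of $u$.*

Term (i) is the mismatch inside the learned subspace. Term (ii) comes from a single jump landing outside it, and the exchange reduces its growth from $t$ to $\sqrt t$. Term (iii) collects higher-order effects. When $\eta=O(\epsilon)$, our choice of $t$ makes (ii) and (iii) both $o(t/T)$.

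### 4.2 How small can the projected mismatch be made?

**Proposition 3 (Calibration).** *Under Assumptions 1–2, the following hold with probability at least $0.98-o(1)$.*

1. *The selected rank is $r$, the pilot satisfies $|\tilde\omega-\omega|\le\epsilon$, and $s=\Delta+o(1)$.*
2. *The vector $u=\hat\psi(\hat\phi_1)$ has $r$ Schmidt coefficients, bounded above and away from zero. Both $R\psi(\phi_0)$ and $\psi(\phi_1)$ lie within $O(\epsilon)$ of $u$.*
3. *The fitted pair satisfies*

$$
\|\ell(\phi_0)-\ell(\phi_1)\|^2+\big\|P_1\big(R\psi(\phi_0)-\psi(\phi_1)\big)\big\|^2\le C_1r^2/T. \tag{5}
$$

The bound (5) does not depend on the noise strength. Stronger noise does more damage for a given relative error, but it also supplies proportionally more calibration jumps.

### 4.3 Dimension-free guarantee for PREP

**Theorem 1 (Heisenberg limit with unknown noise).** *There is a universal constant $C$ with the following property. PREP depends only on $d$, $G$ and its duration $T$. For every $\mathcal L$ of rank $r$ satisfying Assumption 1, and every $\omega\in\mathbb R$,*

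$$
\liminf_{T\to\infty}\ \Pr\Big(|\hat\omega-\omega|\le\frac{Cr}{\Delta T}\Big)\ge0.9 .
$$

By (4) and (5), the flag stays coherent for a time of order $T/r^2$. The budget allows order $r^2$ runs of that length, and averaging them gives the factor $r$. By Fatou's lemma, the guarantee also holds under any fixed prior on such $(\mathcal L,\omega)$.

Two examples have $r=1$. For a spin with transverse noise of unknown axis and rate, the error is at most a universal multiple of $1/T$. For a lossy Kerr oscillator truncated at an even photon number $\bar n$, Zhou et al. (2018) compute $\Delta=\bar n^2/8$. PREP attains error $8C/(\bar n^2T)$ without being told that the noise is photon loss.

### 4.4 Is the factor $r$ necessary?

Take the probe space $\mathbb C^2\otimes\operatorname{span}\{|0\rangle,\dots,|r\rangle\}$, and let $\Phi=r^{-1/2}\sum_{k=1}^r|k\rangle\otimes|k\rangle_E$. For $U\in SU(r)$ acting on $E$, define

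$$
\mathsf L_U=\sum_{a=0}^1|a\rangle\langle a|\otimes U^a|\Phi\rangle\langle0|,\qquad H=0,\qquad G=|1\rangle\langle1|\otimes|0\rangle\langle0|. \tag{6}
$$

For $d>2r+2$, add idle levels on which these operators vanish.

**Theorem 2 (Tightness of the rank factor).** *Every generator in (6) has rank $r$ and $\Delta=1/2$. Draw $U$ with Haar density $f^2$, where $f$ is smooth and real. Draw $\omega$ independently with any Lebesgue density. Then every family of protocols of duration $T$ satisfies*

$$
\limsup_{T\to\infty}\ \Pr\Big(|\hat\omega-\omega|<\frac r{64\,\Delta T}\Big)\le\frac58 .
$$

The protocols may know the family and both priors. The prior on $U$ may be supported in an arbitrarily small neighborhood.

**Corollary 3 (The price of unknown noise).** *Let $\kappa(d,r)$ be the infimum of the numbers $\kappa$ such that, for every $G$, some noise-independent protocol meets the conclusion of Theorem 1, with $\kappa$ in place of $Cr$, for all rank-$r$ noise satisfying Assumption 1 and all $\omega$. If $d\ge2r+2$, then*

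$$
r/64\le\kappa(d,r)\le Cr .
$$

Luo et al. (2026) measure the effect of a noise parameter through the operator $\frac i2(\mathsf L^\dagger\partial\mathsf L-\partial\mathsf L^\dagger\mathsf L)$. On (6), this operator vanishes for every parameter of $SU(r)$. Their Theorem 1 therefore gives the known-noise precision, even without a reference. There is no contradiction. Their bound is approached by repeating an experiment of fixed length many times, and in that regime the error decays as $T^{-1/2}$. Theorem 2 shows that the conclusion does not extend to error of order $1/T$.

## 5 Related Work

**Error-corrected sensing with known noise.** Demkowicz-Dobrzański et al. (2017) and Zhou et al. (2018) established the role of the Lindblad span. Our initial pair is the code of Zhou et al., mixed with the identity. Górecki et al. (2020) showed that Fisher information understates the attainable noiseless error by a factor $\pi$. The gap in Theorem 2 is unbounded and is caused by unknown noise.

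**Sensing with uncertain noise.** The closest work is Luo et al. (2026). Giving the reference the opposite codeword is their idea, and it cancels the first-order phase bias. Our results concern the second-order decoherence that remains. Tanggara et al. (2026) obtain Heisenberg scaling for certain finite sets of noise directions. Romanov et al. (2026) reach Heisenberg scaling for Hamiltonian terms that are not masked by an unknown Pauli-sparse dissipator, whereas Theorem 1 needs no preferred basis. Hu et al. (2026) allow nuisance parameters in the Hamiltonian but take the jump operators as known.

**Learning subspaces and channels.** We take our design principle from Bai et al. (2025), although we use none of their theorems as black boxes. Learning a whole channel of Kraus rank $r\ge2$ to diamond error $\eta$ takes $\Theta(rd^2/\eta^2)$ queries (Chen et al., 2026). PREP needs sharp accuracy only for a state of dimension $2r+1$, for which we use Pelecanos et al. (2025).

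**Proof techniques.** Proposition 2 builds a recovery from the environment's marginal, as in approximate error correction (Bény and Oreshkov, 2010). It was suggested by the collective modes of quantum local asymptotic normality (Kahn and Guţă, 2009). The readout is standard multiscale phase estimation (Higgins et al., 2009; Kimmel et al., 2015). Theorem 2 adapts the purification method (Fujiwara and Imai, 2008; Escher et al., 2011) and treats the prior as a wavefunction (Tsang, 2020). Its new ingredient is an observable that couples the prior to the environment. Each jump in (6) resembles one call in the one-clean-qubit model (Knill and Laflamme, 1998).

## 6 Discussion and Conclusion

With a reference probe, unknown Markovian noise does not change when the Heisenberg limit is attainable. It does change the attainable precision, by a worst-case factor proportional to the number of jump operators. Hard projection confines the calibration to order $r^2$ numbers, and the exchange makes the other directions harmless.

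The results have three limits. Theorem 1 is asymptotic for each fixed generator, and the time at which it takes effect depends on the dimension and on spectral gaps. PREP assumes ideal fast control, quantum memory, and collective measurements, and we report no experiments. Finally, the bounds match only up to a universal constant and only for $d\ge2r+2$. The upper bound holds in every dimension, but we do not know whether it is tight when $r\gg d$.

## References

- R. Bai, E. Currie, Y. Ji, M. Kim, Z. Zhou, D. I. Inouye. GRIT: Out-of-distribution robustness from finite and noisy invariant pairs. arXiv:2505.24843, 2025.
- C. Bény, O. Oreshkov. General conditions for approximate quantum error correction and near-optimal recovery channels. *Phys. Rev. Lett.* 104, 120501, 2010.
- K. Chen, F. Girardi, A. Oufkir, N. Yu, Z. Zhang. Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition. arXiv:2604.17369, 2026.
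- R. Demkowicz-Dobrzański, J. Czajkowski, P. Sekatski. Adaptive quantum metrology under general Markovian noise. *Phys. Rev. X* 7, 041009, 2017.
- B. M. Escher, R. L. de Matos Filho, L. Davidovich. General framework for estimating the ultimate precision limit in noisy quantum-enhanced metrology. *Nat. Phys.* 7, 406, 2011.
- A. Fujiwara, H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. *J. Phys. A* 41, 255304, 2008.
- W. Górecki, R. Demkowicz-Dobrzański, H. M. Wiseman, D. W. Berry. $\pi$-corrected Heisenberg limit. *Phys. Rev. Lett.* 124, 030501, 2020.
- B. L. Higgins et al. Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements. *New J. Phys.* 11, 073023, 2009.
- Z. Hu, H. Yuan, L. Jiang, Z. H. Saleem. Optimal error-corrected Hamiltonian estimation with nuisance parameters. arXiv:2611.26497, 2026.
- J. Kahn, M. Guţă. Local asymptotic normality for finite dimensional quantum systems. *Commun. Math. Phys.* 289, 597, 2009.
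- S. Kimmel, G. H. Low, T. J. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. *Phys. Rev. A* 92, 062315, 2015.
- E. Knill, R. Laflamme. Power of one bit of quantum information. *Phys. Rev. Lett.* 81, 5672, 1998.
- Y. Luo, L. Wang, H. Chen. Restoring Heisenberg scaling in Hamiltonian estimation despite noise uncertainty. arXiv:2611.15487, 2026.
- A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806, 2025.
- N. Romanov, P. Ivashkov, W. Gong, I. Kannan, A. Gu, H.-Y. Hu, S. F. Yelin. Learning arbitrary Lindbladians with quantum error correction. arXiv:2606.18188, 2026.
- A. Tanggara, L. O. Conlon, A. V. Gorshkov, K. Bharti. Optimal noisy sequential multiparameter quantum sensing. arXiv:2609.30398, 2026.
- M. Tsang. Physics-inspired forms of the Bayesian Cramér–Rao bound. *Phys. Rev. A* 102, 062217, 2020.
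- S. Zhou, M. Zhang, J. Preskill, L. Jiang. Achieving the Heisenberg limit in quantum metrology using quantum error correction. *Nat. Commun.* 9, 78, 2018.

## A Proofs and Technical Details for PREP

We use two known facts.

**Fact 1 (Uhlmann's theorem and the Powers–Størmer inequality).** Let $v,w\in\mathcal X\otimes\mathcal Y$ have reduced operators $A,B$ on $\mathcal Y$. The infimum of $\|Wv-w\|$ over unitaries $W$ on $\mathcal X$ is the Bures distance $b(A,B)$. It satisfies

$$
b(A,B)^2\le\|\sqrt A-\sqrt B\|_F^2\le\|A-B\|_1 .
$$

**Fact 2 (Pelecanos et al., 2025).** From $N$ copies of a state of rank at most $r$ on $\mathbb C^q$, one can produce an estimate within Bures distance $C\sqrt{rq/N}$ with probability at least $0.99$.

The estimate may be taken to have rank at most $r$, since replacing it by a nearest such state at most doubles the error.

### A.1 Exposures

**Proof of Proposition 1.** We expand one tick and exponentiate. Put $h_a=\langle\phi_a,(H+\omega G)\phi_a\rangle$ and

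$$
\mu_{ab}=-i(h_a-h_b)+\langle\ell_b,\ell_a\rangle-\tfrac12\|\ell_a\|^2-\tfrac12\|\ell_b\|^2 ,
$$

which has the stated form. We have $\|\mathsf L\phi_a\|^2=\|\ell_a\|^2+\|\psi_a\|^2$. A passed test therefore multiplies the flag entry $|a\rangle\langle b|$ by

$$
\phi_a^\dagger\, e^{\tau\mathcal L_\omega}(\phi_a\phi_b^\dagger)\,\phi_b
=1+\tau\big(\mu_{ab}-\tfrac12\|\psi_a\|^2-\tfrac12\|\psi_b\|^2\big)+O(\tau^2).
$$

A failed test appends $\tau\operatorname{tr}_E\psi_a\psi_b^\dagger+O(\tau^2)$ to the memory. Indeed, every other first-order term keeps a codeword on one side and is annihilated by the projection.

One tick is thus a channel of the form $\mathrm{id}+\tau\mathcal M+O(\tau^2)$ on the flag and memory, with $\mathcal M$ bounded. The maps $e^{t\mathcal M}$ are limits of channels, so the errors of the $t/\tau$ ticks sum to $O(t\tau)$. On the entry $|a\rangle\langle b|$, the map $e^{t\mathcal M}$ produces

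$$
e^{t\mu_{ab}}\,e^{-t(\|\psi_a\|^2+\|\psi_b\|^2)/2}\bigoplus_n\frac{t^n}{n!}\big(\operatorname{tr}_E\psi_a\psi_b^\dagger\big)^{\otimes n},
$$

which is the claimed expression. ∎

Over the whole protocol these errors total $O(T\tau)=o(1)$. We use the limiting maps from now on.

### A.2 Exchanging the jumps that the projection misses

**Proof of Proposition 2.** We sort the records by how many stored systems lie outside $P\mathcal B$. When exactly one does, the environment learns almost nothing about it, so it can be moved from one memory to the other.

*Step 1: grading.* Write $\psi_a=u_a+\beta_a$ with $u_a=P\psi_a$. Then $\|u_a-u\|\le\eta$ and $\|\beta_a\|\le\eta$. Call the number of stored systems outside $P\mathcal B$ the *grade*. In both $\Psi_0$ and $\Psi_1$, the grade is Poisson with mean

$$
\theta=t(\|\beta_0\|^2+\|\beta_1\|^2)\le2t\eta^2 .
$$

Our $W$ preserves the grade and is the identity except on grade one. Grades two and higher then contribute at most $2\theta^2$ to $\|W\Psi_0-\Psi_1\|^2$.

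We will use the identity

$$
\langle\Omega(v),\Omega(w)\rangle=\exp\big(-\tfrac t2\|v-w\|^2+it\operatorname{Im}\langle v,w\rangle\big). \tag{7}
$$

The grade-zero parts are $e^{-\theta/2}\Omega(u_0)\otimes\Omega(u_1)$ and $e^{-\theta/2}\Omega(u_1)\otimes\Omega(u_0)$. By (7), their squared distance is at most $2t\|u_0-u_1\|^2$.

*Step 2: the grade-one part.* For $v\in P\mathcal B\otimes E$ and $\beta\in P^\perp\mathcal B\otimes E$, let $\Omega'(v;\beta)=\frac{d}{dx}\Omega(v+x\beta)|_{x=0}$. Differentiating (7) gives

$$
\langle\Omega'(v;\beta),\Omega'(w;\beta')\rangle=t\langle\beta,\beta'\rangle\,\langle\Omega(v),\Omega(w)\rangle. \tag{8}
$$

The grade-one part of $\Psi_0$ is

$$
e^{-\theta/2}\big[\Omega'(u_0;\beta_0)\otimes\Omega(u_1)+\Omega(u_0)\otimes\Omega'(u_1;\beta_1)\big].
$$

By (7), $\|\Omega(u_a)-\Omega(u)\|=O(t\eta)$. By (8), replacing $u_0$ and $u_1$ by $u$ therefore changes this vector by $O(t^{3/2}\eta^2)$. Define the linear map

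$$
F(\beta,\beta')=t^{-1/2}\big[\Omega'(u;\beta)\otimes\Omega(u)+\Omega(u)\otimes\Omega'(u;\beta')\big]
$$

on $\mathcal Z=(P^\perp\mathcal B\otimes E)^{\oplus2}$. Up to that error, the grade-one parts of $\Psi_0$ and $\Psi_1$ are $e^{-\theta/2}\sqrt t\,F(\beta_0,\beta_1)$ and $e^{-\theta/2}\sqrt t\,F(\beta_1,\beta_0)$.

*Step 3: the environment's marginal.* The Schmidt rank of $u$ equals $\dim E$. Hence each $\beta$ equals $Bu$ for an operator $B=P^\perp BP$ with $\|B\|=O(\|\beta\|)$. Let $\Sigma(B)$ be the sum of $B$ over the systems stored in one memory. Then $\Omega'(u;Bu)=\Sigma(B)\Omega(u)$.

For two such operators, $\Sigma(B')^\dagger\Sigma(B)=\Sigma(B'^\dagger B)$ on grade zero, because $B'^\dagger$ annihilates $P\mathcal B$. For any operator $M$ on $\mathcal B$, summing the Poisson series gives

$$
\langle\Omega(u),\Sigma(M)\Omega(u)\rangle=t\langle u,Mu\rangle,\qquad
\|\Sigma(M)\Omega(u)\|^2=t\|Mu\|^2+t^2|\langle u,Mu\rangle|^2 .
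$$

Consequently

$$
\big\|\big(t^{-1}\Sigma(M)-\langle u,Mu\rangle\big)\Omega(u)\big\|=t^{-1/2}\|Mu\|. \tag{9}
$$

Let $\sigma$ be the environment marginal of $\Omega(u)\otimes\Omega(u)$, and trace both memories out of $|F(x)\rangle\langle F(x')|$. Terms with the outlying system in different memories vanish by orthogonality. In the other terms, move $\Sigma(B')^\dagger$ around the partial trace and apply (9) with $M=B'^\dagger B$. This gives, for $x,x'\in\mathcal Z$,

$$
\big\|\operatorname{tr}_{\rm mem}|F(x)\rangle\langle F(x')|-\langle x',x\rangle\,\sigma\big\|_1=O(t^{-1/2})\,\|x\|\,\|x'\|. \tag{10}
$$

*Step 4: the unitary.* Let $(x_i)$ be an orthonormal basis of $\mathcal Z$, and let $S$ swap its two summands. Consider the vectors $\sum_iF(x_i)\otimes|i\rangle$ and $\sum_iF(Sx_i)\otimes|i\rangle$. By (10), their marginals on the environment and the index are both within $O(t^{-1/2})$ of $\sigma\otimes I$ in trace norm. Fact 1 supplies a unitary $W$ on the grade-one memory space with

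$$
\|WF-FS\|_{\rm op}^2\le\sum_i\|WF(x_i)-F(Sx_i)\|^2=O(t^{-1/2}).
$$

It depends only on $u$ and $t$. Grade one thus contributes $O(\sqrt t\,\eta^2+t^3\eta^4)$. Adding the grades,

$$
1-\operatorname{Re}\langle\Psi_1,W\Psi_0\rangle=\tfrac12\|W\Psi_0-\Psi_1\|^2\le t\|u_0-u_1\|^2+O(\sqrt t\,\eta^2+t^3\eta^4).
$$

Together with (3), this proves (4). ∎

### A.3 Rank selection and the projected fit

**Proof of Proposition 3.** The coarse estimates place an exactly invariant pair inside the search region. The fresh measurement then predicts the projected data throughout that region, with error of order $r/\sqrt T$.

*Step 1: coarse estimates.* Let $t_0$ be $1/\log T$ rounded to a whole number of ticks. Apply linear-inversion tomography to $e^{t_0\mathcal L}$ and $e^{t_0\mathcal L_\omega}$, with $\lfloor T/t_0\rfloor$ uses each. The errors are $O(\sqrt{t_0/T})$ in probability. Both channels tend to the identity, near which the matrix logarithm is Lipschitz. The generators are therefore estimated with error $O(\sqrt{\log T/T})$ in probability.

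We work on the event, of probability $1-o(1)$, that both errors are at most

$$
\delta=T^{-1/2}(\log T)^{3/4}=o(\epsilon).
$$

Since $G$ is not scalar, $\omega$ is a linear function of $\mathcal L_\omega-\mathcal L$. The matrix $\Gamma$ is the Choi matrix of $\mathcal L$ compressed to the traceless operators. So $\tilde\omega$ and a Hermitian estimate $\hat\Gamma$ both have error $O(\delta)$.

By Weyl's inequality, exactly $r$ eigenvalues of $\hat\Gamma$ exceed $\epsilon$ for large $T$. On the spectra of $\Gamma$ and $\hat\Gamma$, the function $\sqrt x\,\mathbf 1\{x>\epsilon\}$ agrees with one fixed Lipschitz function. The truncated square root of $\hat\Gamma$ is thus within $O(\delta)$ of $\sqrt\Gamma$ in Frobenius norm. By Fact 1, we may choose the basis of $E$ so that $\|\hat{\mathsf L}-\mathsf L\|=O(\delta)$.

*Step 2: a nearby invariant pair.* We have $\|\hat\Theta-\Theta\|=O(\delta)$. By Weyl's inequality, the retained subspace has dimension $\dim\ker\Theta$, and every unit $X$ in it has $\|\Theta X\|=O(\delta)$. The smallest nonzero singular value of $\Theta$ is a fixed positive number. The projector onto the retained subspace is therefore within $O(\delta)$ of the projector onto $\mathcal S^\perp$. It follows that $\operatorname{tr}G\hat X=\Delta+o(1)$, and every pair in the search region has $s=\Delta+o(1)$.

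Let $X^*$ be the projection of $\hat X$ onto $\mathcal S^\perp$. Put

$$
\rho_1^*=\hat\rho_1,\qquad \rho_0^*=\hat\rho_1+X^*,\qquad \phi_a^*=\operatorname{vec}\sqrt{\rho_a^*}.
$$

Since $\hat\rho_a\succeq I/(2d)$, these are valid states and $\|\phi_a^*-\hat\phi_a\|=O(\delta)$. Thus $\boldsymbol\phi^*$ is invariant and lies in the search region.

For any linear combination $A$ of the traceless operators $L_k$,

$$
\|(I-\hat\phi_a\hat\phi_a^\dagger)A\hat\phi_a\|^2=\min_{c\in\mathbb C}\big\|(A-c)\sqrt{\hat\rho_a}\big\|_F^2\ge\|A\|_F^2/(2d).
$$

So $\psi(\hat\phi_a)$ has $r$ Schmidt coefficients bounded away from zero. The same holds for all vectors within $O(\epsilon)$ of it, including $\hat\psi(\hat\phi_a)$.

*Step 3: projection has a second-order cost.* The vector $P_a^\perp\psi(\phi_a^*)$ has norm $O(\epsilon)$. The cross terms between $P_a$ and $P_a^\perp$ vanish under the trace over $\mathcal B$. The $E$-marginal of $P_a\psi(\phi_a^*)$ therefore differs from that of $\psi(\phi_a^*)$ by $O(\epsilon^2)$.

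The unprojected marginals agree by invariance, and their eigenvalues are bounded below. Hence the square roots of the two projected marginals differ by $O(\epsilon^2)$. Fact 1 gives a unitary $R^*$ with

$$
m_{R^*}\big(y(\boldsymbol\phi^*)\big)=O(\epsilon^2). \tag{11}
$$

*Step 4: the fresh estimate.* Add a qubit to the ancilla and put $\phi^\pm=(|0\rangle\hat\phi_0\pm|1\rangle\hat\phi_1)/\sqrt2$. Then

$$
\psi(\phi^+)=\phi^-\otimes\frac{\ell(\hat\phi_0)-\ell(\hat\phi_1)}2+\frac1{\sqrt2}\sum_a|a\rangle\,\psi(\hat\phi_a).
$$

Expose $(\phi^+,\phi^+)$ on the reference for time $T$. Keep the stored systems that pass the test

$$
\phi^-(\phi^-)^\dagger+\sum_a|a\rangle\langle a|\otimes P_a ,
$$

which is a projector because $P_a\hat\phi_a=0$. Write $y=y(\hat{\boldsymbol\phi})$. By Proposition 1, we obtain $N\sim\mathrm{Poisson}(T\|y\|^2)$ copies of $\operatorname{tr}_Eyy^\dagger/\|y\|^2$. This state has rank $r$ and dimension $2r+1$.

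Since $\mathbb E(\sqrt N-\sqrt T\|y\|)^2\le1$, we have $|\sqrt{N/T}-\|y\||\le10/\sqrt T$ with probability at least $0.99$. Apply Fact 2, purify the estimate on $E$, and multiply by $\sqrt{N/T}$. Among the possible purifications, let $\tilde y$ be one nearest to $\hat y(\hat{\boldsymbol\phi})$. With probability at least $0.98$, some unitary $Y$ on $E$ satisfies

$$
\|\tilde y-Yy\|\le C_2r/\sqrt T .
$$

By the choice of purification,

$$
\|\tilde y-\hat y(\hat{\boldsymbol\phi})\|\le\|Y^\dagger\tilde y-\hat y(\hat{\boldsymbol\phi})\|=O(\delta).
$$

Thus $\|(Y-I)y\|=O(\delta)$. The $E$-marginal of $y$ is bounded below, so $\|Y-I\|=O(\delta)$. Replacing $\mathsf L$ by $Y\mathsf L$ preserves the generator and all conclusions of Steps 1–3. We may therefore take $Y=I$.

*Step 5: the fit.* The function $y(\boldsymbol\phi)$ is linear in $\mathsf L$ and smooth in $\boldsymbol\phi$. Hence $\hat y-y$ varies by $O(\delta\epsilon)$ over the search region. Throughout that region, the vector in (2) is within $C_2r/\sqrt T+O(\epsilon^2)$ of $y(\boldsymbol\phi)$.

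Each $m_R$ is a seminorm bounded by twice the norm. Comparing the minimizer with $(\boldsymbol\phi^*,R^*)$ and using (11), we get

$$
m_R\big(y(\boldsymbol\phi)\big)\le4C_2r/\sqrt T+O(\epsilon^2)\le5C_2r/\sqrt T
$$

for large $T$. Since $RP_0=P_1R$, this is (5).

Finally, each $\psi(\phi_a)$ is within $O(\epsilon)$ of $\hat\psi(\hat\phi_a)$, which lies in $P_a\mathcal B\otimes E$. Together with (5), this places $R\psi(\phi_0)$ and $\psi(\phi_1)$ within $O(\epsilon)$ of $u$. ∎

### A.4 Readout and the main guarantee

**Lemma 1 (Phase estimation).** *Let $M=2^J$. Suppose that each block multiplies the flag coherence by $z$, where $|z|\ge1-1/(2M)$. Then $C_3r^2M$ blocks determine $\arg z$ modulo $2\pi$ to within $1/(rM)$, with probability at least $0.99$.*

*Proof.* Short runs locate the branch, and repeated long runs supply the precision. For $j\le J$ we have $|z^{2^j}|\ge1/2$. Preparing $|+\rangle$, applying $2^j$ blocks, and measuring $\sigma_x$ or $\sigma_y$ gives bounded unbiased estimates of the real and imaginary parts of $z^{2^j}$.

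For $j<J$, a universal multiple of $J-j$ repetitions gives error at most $1/4$, with failure probability at most $2^{j-J}/200$, by Hoeffding's inequality. For $j=J$, a universal multiple of $r^2$ repetitions gives error at most $1/(4r)$, with failure probability at most $1/200$. The corresponding errors in the argument are at most $\pi/6$ and $\pi/(6r)$.

Level $j$ gives candidates for $\arg z$ that are spaced $2\pi/2^j$ apart. By induction, the estimate from level $j-1$ is within $(\pi/3+\pi/6)/2^j$ of the correct candidate, so it selects that candidate. The cost is a universal multiple of

$$
r^2M+\sum_{j<J}2^j(J-j)\le(r^2+2)M. \qquad∎
$$

**Proof of Theorem 1.** We combine the coherence bound with the readout. Condition on calibration outcomes satisfying Proposition 3, and apply Proposition 2 with $\eta=O(\epsilon)$. Both $\sqrt t\,\epsilon^2$ and $t^3\epsilon^4$ are $o(t/T)$. So for large $T$,

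$$
|z_0|\ge1-C_4r^2t/T,\qquad C_4=C_1+1 .
$$

Let $M$ be the largest power of two not exceeding $T/(2C_4r^2t)$. The protocol can compute $M$ from its selected rank. Apply Lemma 1 to the sensor blocks, whose factor is $e^{-i\omega st}z_0$, and to the reference-only blocks, whose factor is $z_0$. A block lasts $2t$, so this takes at most a universal multiple of $T$.

With probability at least $0.98$, the difference of the two estimates determines $\omega st$ modulo $2\pi$ to within $2/(rM)\le8C_4rt/T$. Since $st\epsilon\to0$, the pilot selects the correct branch. Since $s\ge\Delta/2$ for large $T$,

$$
|\hat\omega-\omega|\le16C_4r/(\Delta T).
$$

The overall success probability is at least $0.96-o(1)$. The total duration is a universal multiple of $T$, so rescaling $T$ completes the proof. ∎

## B Optimality of the Rank Factor

**Proof of Theorem 2.** We purify the protocol, the environment, and the prior on $U$. We then find a unitary on the last two that almost undoes a change of $\omega$. The remainder is controlled by orthogonality between different ticks.

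*Step 1: rank and margin.* The jump operators in (6) are traceless, and their $a=0$ blocks are linearly independent. Put $\Pi=I\otimes|0\rangle\langle0|$ and $Q=|1\rangle\langle1|\otimes I$. Then $L_j^\dagger L_k=\delta_{jk}\Pi/r$. The matrix $X=G-\Pi/2$ lies in $\mathcal S^\perp$, has trace norm one, and satisfies $\operatorname{tr}GX=1/2$. Also $\|G-I/2\|_{\rm op}=1/2$. Hence $\Delta=1/2$.

*Step 2: one tick.* After a jump, the probe lies in $\ker\Pi$ and does not evolve. An exact dilation of one tick, with environment $\mathbb C|\varnothing\rangle\oplus(E\otimes L^2[0,\tau])$, is therefore

$$
V=e^{-(i\omega G+\Pi/2)\tau}\otimes|\varnothing\rangle+\int_0^\tau e^{-x/2}\,\mathsf L_Ue^{-i\omega xG}\otimes|x\rangle\,dx .
$$

For the reference, set $\omega=0$. Let $p=1-e^{-\tau}\le\tau$, and let $N$ project onto the second summand of the environment.

Assume $r\ge2$ until Step 5. Let $(J_\alpha)$ be a Hilbert–Schmidt orthonormal basis of the traceless Hermitian matrices on $E$, extended by zero on $|\varnothing\rangle$. Then $\sum_\alpha J_\alpha^2=\lambda N$, where $\lambda=r-1/r\ge3r/4$. For functions of $U$, define

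$$
D_\alpha g(U)=-i\frac d{dx}g(e^{ixJ_\alpha}U)\Big|_{x=0}.
$$

The $E$-marginal of $U^a\Phi$ is $I/r$, so

$$
D_\alpha V=J_\alpha VQ,\qquad V^\dagger J_\alpha V=0,\qquad V^\dagger J_\alpha J_\beta V=\frac pr\,\delta_{\alpha\beta}\,\Pi. \tag{12}
$$

For a sensor tick, put $A=i\partial_\omega V-NVQ$. Direct integration gives

$$
\begin{aligned}
V^\dagger A&=\Big(\tau e^{-\tau}+\int_0^\tau(x-1)e^{-x}dx\Big)G=0,\\
A^\dagger A&=\Big(\tau^2e^{-\tau}+\int_0^\tau(x-1)^2e^{-x}dx\Big)G=pG.
\end{aligned} \tag{13}
$$

*Step 3: the whole protocol.* Order the $n\le T/\tau$ sensor uses and $n$ reference uses as positions $1,\dots,2n$. Let $\mathcal I$ be the set of sensor positions. After purifying the controls, the final state $\chi=\chi(U,\omega)$ is produced by $2n$ factors $V$, interleaved with isometries that do not depend on $(U,\omega)$.

Write $[B]_j$ for this vector with the $j$th factor replaced by $B$, and $[B]_i[B']_j$ for the vector with two replacements. Call $B$ *centered* if $V^\dagger B=0$. By (12) and (13), the operators $A$, $J_\alpha V$ and $J_\alpha VQ$ are centered. We use the following rule.

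> Two vectors whose last replacements are centered and occur at different positions are orthogonal.

Indeed, in their inner product all isometries after the later position cancel, and that position contributes $V^\dagger B=0$. The rule holds for every adaptive protocol.

Let $\Xi_\omega(U)=f(U)\chi(U,\omega)$. This is a unit vector with an additional register $L^2(SU(r))$. Its marginal on the protocol's registers is the final state averaged over $U$. Let $\Lambda_\alpha$ be the sum of $J_\alpha$ over the sensor environments, and define

$$
K=\lambda^{-1}\sum_\alpha\Lambda_\alpha D_\alpha .
$$

This operator does not depend on $\omega$ and does not act on the protocol's registers. It is bounded and Hermitian on each Peter–Weyl block. It therefore defines a self-adjoint operator whose domain contains the smooth vector $\Xi_\omega$.

We have $i\partial_\omega\chi=\sum_{j\in\mathcal I}[i\partial_\omega V]_j$ and $D_\alpha\chi=\sum_{i}[J_\alpha VQ]_i$. In $K\chi$, the terms where $\Lambda_\alpha$ and $D_\alpha$ act at the same position sum to $\sum_{j\in\mathcal I}[NVQ]_j$. Hence

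$$
(i\partial_\omega-K)\Xi_\omega
=f\underbrace{\sum_{j\in\mathcal I}[A]_j}_{Z_1}
-\frac1\lambda\underbrace{\sum_{j\in\mathcal I}\sum_\alpha(D_\alpha f)\,[J_\alpha V]_j}_{Z_2}
-\frac f\lambda\underbrace{\sum_{j\in\mathcal I}\sum_{i\ne j}\sum_\alpha[J_\alpha VQ]_i[J_\alpha V]_j}_{Z_3}. \tag{14}
$$

*Step 4: the three remainders.* Fix $U$. By (12), any vectors $\xi_\alpha$ satisfy

$$
\Big\|\sum_\alpha J_\alpha V\xi_\alpha\Big\|^2\le\frac pr\sum_\alpha\|\xi_\alpha\|^2 , \tag{15}
$$

and the same holds with $VQ$ in place of $V$. The orthogonality rule, (13) and (15) give

$$
\|Z_1\|^2\le np\le T,\qquad \|Z_2\|^2\le\frac Tr\sum_\alpha|D_\alpha f|^2 .
$$

Split $Z_3$ into its parts with $i<j$ and with $i>j$. In either part, group the terms by their later position $l$. Different groups are orthogonal.

Within group $l$, let $\xi_\alpha$ be the vector entering position $l$ in the terms with index $\alpha$. It is a sum of at most $l-1$ orthogonal vectors, each of squared norm at most $p/r$. By (15), the group has squared norm at most

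$$
\frac pr\,(r^2-1)\,\frac{(l-1)p}r\le(l-1)p^2 .
$$

Summing over $l\le2n$ bounds the squared norm of each part by $2n^2p^2\le2T^2$. Thus $\|Z_3\|\le2\sqrt2\,T$.

Put $I_f=\sum_\alpha\|D_\alpha f\|_{L^2}^2$. Taking the $L^2$ norm over $U$ in (14) yields

$$
\|(i\partial_\omega-K)\Xi_\omega\|\le\sqrt T+\frac4{3r}\Big(\sqrt{TI_f/r}+2\sqrt2\,T\Big)\le\frac{4T}r \tag{16}
$$

for large $T$, since $8\sqrt2/3<4$. The bound is uniform over $\omega$ and over protocols.

*Step 5: estimation.* For $r=1$, the final bound in (16) holds with $K=0$, because $\|\partial_\omega V\|\le\tau$. In all cases, the curve $e^{i\omega K}\Xi_\omega$ has speed at most $4T/r$. It also has the same marginal on the protocol's registers as $\Xi_\omega$.

Put $h=r/(16T)$. After averaging over $U$, the laws of $\hat\omega$ at $\omega$ and at $\omega+h$ differ by at most $1/4$ in total variation. Let $q(\omega)$ be the averaged probability that $|\hat\omega-\omega|<h/2$. The two success events are disjoint, so $q(\omega)+q(\omega+h)\le5/4$. If $w$ is the density of $\omega$, then

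$$
\int wq=\frac12\int\big[w(\omega)q(\omega)+w(\omega+h)q(\omega+h)\big]d\omega\le\frac58+\frac12\|w(\cdot+h)-w\|_{L^1}.
$$

The last term tends to zero by continuity of translation in $L^1$. Since $h/2=r/(64\Delta T)$, the theorem follows. ∎

**Proof of Corollary 3.** The upper bound is Theorem 1. Suppose a protocol met the guarantee with some $\kappa<r/64$. Apply it to the family (6), with any priors allowed in Theorem 2. By Fatou's lemma, its averaged success probability would have lower limit at least $0.9$. This contradicts the bound $5/8$. ∎
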